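# CARET analysis of multithreaded programs that manipulate their stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Dynamic Pushdown Network (DPN) models binary code, its internal rules may push and pop. The calls and returns matched by the logic CARET then need not agree with the stack. We determine for which DPNs, without locks, model checking remains decidable, where a DPN is taken together with all its refinements by finite data. Single-indexed CARET model checking is decidable for the refinements of a DPN if and only if a context-free grammar built from the DPN avoids three pumping patterns. This holds exactly when the runs, seen as graphs, have bounded treewidth. The criterion can be tested in polynomial time.

## 1 Introduction

Dynamic Pushdown Networks (DPNs) [4] model programs whose threads call recursive procedures and create new threads. The logic CARET [1] extends LTL with operators that jump from a call to its return point, or from a statement to its caller. Nguyen and Touili [14] combined the two in order to detect concurrent malware. They study *single-indexed* formulas, which prescribe one CARET formula for each kind of thread.

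Binary programs pass parameters on the stack, and the internal rules of [14] may push and pop. A run therefore has two nestings. One comes from the stack. The other comes from the tags *call* and *ret*, and is the one that CARET sees. The reduction in [14, Section 5.2] relies on their agreement: the return matching a call is taken to uncover the return address pushed by that call. We call a DPN with this property *aligned*.

Alignment does not follow from the definition of a DPN, and malware violates it on purpose [10], for instance by pushing an address and returning to it. Some hypothesis is needed, since two unrelated nestings have the power of two stacks. We therefore ask: *how far can a program depart from alignment before CARET model checking becomes undecidable?*

The stack discipline belongs to the code, whatever data an analysis chooses to track. So we consider a DPN together with its *refinements*, which add finite data to control locations and stack symbols. We isolate three pumping patterns, detectable in polynomial time, and call a DPN *tangled* if it has one. A single algorithm decides single-indexed CARET for all untangled DPNs and their refinements. For every tangled DPN, the problem is undecidable on its refinements.

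The undecidability result needs refinements: we do not claim it when the formula is the only input. We give no complexity bound for the model-checking algorithm.

**Related work.** Single-indexed LTL and CTL for DPNs were treated in [18], from which we take the fixpoint over spawned configurations.

Inclusion of a context-free language in a visibly pushdown language is undecidable [8], so the failure of unrestricted model checking is to be expected. Such inclusions are decidable for well-matched languages [13], and for visibly pushdown transducers whose outputs have boundedly many unmatched symbols [15]. The effects of pumps are used in [2] to decide inclusion in Dyck languages. A grammar whose words have boundedly many unmatched symbols is untangled. Our criterion also allows unboundedly many, and it is necessary as well as sufficient.

Madhusudan and Parlato [12] showed that bounded treewidth explains many decidable restrictions of multi-stack systems; see also [6]. Seese [17] showed that planar graphs of unbounded treewidth have an undecidable monadic second-order (MSO) theory. These results do not say whether the runs of a given system have bounded treewidth. Deciding this for DPNs is our main technical contribution. We also obtain undecidability for CARET rather than MSO, using van Kampen diagrams.

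## 2 Calls, Returns and CARET

Every letter of a word carries a tag *call*, *ret* or *int*. A finite word is *well matched* if its calls and returns form a balanced bracket sequence. A call at position $i$ *matches* a return at $j>i$ if the factor strictly between them is well matched.

For a finite word $w$, let $uc(w)$ and $ur(w)$ be its numbers of unmatched calls and returns. Its *effect* is $\mathit{eff}(w)=uc(w)-ur(w)$. Thus $uc(w)$ is the largest effect of a suffix, and $-ur(w)$ is the least effect of a prefix.

A position $i$ of an infinite word has up to three successors, as in [14]:

- The *global* successor is $i+1$.
- The *abstract* successor is $i+1$ if $i$ is internal, and $j+1$ if $i$ is a call matching $j$. Otherwise it is undefined.
- The *caller* is the last call before $i$ that matches no return before $i$, if there is one.

In particular, a return is matched iff it has a caller.

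CARET formulas are built from atomic propositions and tags using Boolean connectives and operators $X^b,U^b$, for $b\in\{g,a,c\}$. These are *next* and *until* along the three successors. The formula $X^b\psi$ is false where the successor is undefined. The operators $F^g$ and $G^g$ are derived as usual.

## 3 Dynamic Pushdown Networks

### 3.1 Definitions

**Definition 1.** A *DPN* $\mathcal M$ consists of processes $\mathcal P_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le n$, with disjoint finite sets $P_i$ of control locations, and a finite multiset of initial local configurations $p\omega\in P_i\times\Gamma_i^*$. Each $\Delta_i$ is a finite set of rules
$$p\gamma\xrightarrow{t}p'\omega\vartriangleright d .$$
Here $|\omega|=2$ if $t=call$, $\omega=\epsilon$ if $t=ret$, and $\omega$ is arbitrary if $t=int$. The component $d$ is either absent or a local configuration, from which the rule spawns a new thread.

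A *local run* is an infinite sequence of rule applications from a local configuration. Each step carries the tag of its rule. A *global run* has one local run for each initial configuration and, recursively, one for each spawning step.

Control locations are labelled with sets of atomic propositions, so each local run defines a word for CARET. We write $\mathcal M\models\bigwedge_i f_i$ if there is a global run in which every local run of $\mathcal P_i$ satisfies $f_i$, for all $i$.

**Definition 2.** A *refinement* of $\mathcal M$ is a DPN $\mathcal M'$ with maps $P'_i\to P_i$ and $\Gamma'_i\to\Gamma_i$ that send each rule, with its tag and spawned configuration, to a rule of $\mathcal M$, and the initial multiset to that of $\mathcal M$. The problem $MC(\mathcal M)$ asks, given a labelled refinement $\mathcal M'$ and a single-indexed CARET formula $f$, whether $\mathcal M'\models f$.

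The *run graph* of a local run has a vertex for each step, and one more vertex that writes the initial stack. It has three kinds of edges:

- *successor edges* between consecutive steps;
- *stack edges* from the vertex that writes an occurrence of a symbol to the step that reads it;
- *matching edges* between matching calls and returns.

We say that $\mathcal M$ has *bounded treewidth* if there is a common bound on the treewidth of the finite prefixes of the run graphs occurring in its global runs.

### 3.2 The grammar of a DPN

A *start configuration* is one that is initial or occurs as $d$ in a rule. Let $D$ be the largest set of start configurations each having a local run that spawns only members of $D$. It is computed in polynomial time by repeatedly testing pushdown systems for infinite runs [3].

If an initial configuration is outside $D$, there is no global run and we take the empty grammar. Otherwise, discard the rules that spawn outside $D$. Call a start configuration *live* if it is initial or, recursively, is spawned by a local run from a live one. The local runs from live configurations are exactly those occurring in global runs.

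The terminals of the grammar $\mathcal G_{\mathcal M}$ are the rules and an end marker $\lhd$ tagged *int*. Below, $\omega$ is nonempty. The stack words in nonterminals range over single symbols and suffixes of right-hand sides and of start stacks.

- $S\to[p\omega]$, if $p\omega$ is live.
- $[p\gamma q]\to\rho$, if the rule $\rho$ rewrites $p\gamma$ to $q\epsilon$.
- $[p\gamma q]\to\rho\,[p'\omega q]$ and $[p\gamma]\to\rho\,[p'\omega]$, if $\rho$ rewrites $p\gamma$ to $p'\omega$.
- $[p\gamma\omega q]\to[p\gamma p'][p'\omega q]$ and $[p\gamma\omega]\to[p\gamma]\mid[p\gamma p'][p'\omega]$.
- $[p\gamma]\to\lhd$, if $p\gamma$ has a local run.

Useless nonterminals are removed. This is the usual triple construction: $[p\omega q]$ derives the finite runs from $p\omega$ to $q\epsilon$. Up to the end marker, $S$ derives only prefixes of local runs from live configurations, and it derives arbitrarily long prefixes of each. Liveness can be read off the other productions, so the construction takes polynomial time.

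### 3.3 Tangled DPNs

Let $\mathcal G$ be any grammar with tagged terminals, no useless nonterminals, and right-hand sides of length one or two.

A *pump* at $X$ is a derivation $X\Rightarrow^*uXv$ with terminal words $u,v$. Its *type* is $(\alpha,\beta)=(\mathit{eff}(u),\mathit{eff}(v))$. The pump is

- *rising* if $\alpha,\beta>0$, and *falling* if $\alpha,\beta<0$;
- a *valley* if $\alpha<0<\beta$;
- *unbalanced* if $\alpha+\beta\neq0$.

A symbol *contains* the pumps at all nonterminals reachable from it, itself included.

**Definition 3.** $\mathcal G$ is *tangled* if it has one of the following patterns.

- **(T1)** Some $X$ has a pump with $\alpha>0$ and a possibly different pump with $\beta<0$, and $X$ contains an unbalanced pump.
- **(T2)** In some production $X\to YZ$, the symbol $Y$ contains a rising pump and $Z$ contains a falling pump.
- **(T3)** In some production $X\to YZ$ or $X\to ZY$, the symbol $Y$ contains a valley and $X$ is reachable from $Z$.

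A DPN $\mathcal M$ is tangled if $\mathcal G_{\mathcal M}$ is.

**Proposition 1.** *Whether a grammar is tangled is decidable in polynomial time.*

*Proof.* It suffices to decide whether $X$ has a pump satisfying given strict homogeneous linear inequalities in $\alpha,\beta$. Make three copies of each symbol, for occurrences left of, on, and right of the path to the inner $X$. This gives a grammar whose derivations are the pumps at $X$. Remove its useless symbols.

Count how often a pump uses each production, omitting the production that ends the path. The counts satisfy homogeneous flow equations: each nonterminal is rewritten as often as it is produced. Both $\alpha$ and $\beta$ are linear in the counts.

Conversely, let $x$ be a nonnegative integer solution satisfying the inequalities. Composing pumps gives one that uses every production; let $y$ be its counts. A solution of the flow equations comes from a derivation whenever each production it uses is reachable through productions it uses [7]. So $y+kx$ comes from a pump, which satisfies the inequalities for large $k$. The question is thus a linear program. ∎

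Our main result is proved in Sections 5 to 7.

**Theorem 1.** *For every DPN $\mathcal M$, the following are equivalent, and can be tested in polynomial time:*

1. *$\mathcal M$ is untangled;*
2. *$\mathcal M$ has bounded treewidth;*
3. *$MC(\mathcal M)$ is decidable.*

## 4 Applications

Write *push* and *pop* for internal rules that raise and lower the stack height by one. Two idioms of obfuscated code are $C=call\cdot pop$, which reads the program counter, and $J=push\cdot ret$, a disguised jump. Both preserve the stack height. Their effects are $+1$ and $-1$.

**Aligned programs.** In an aligned DPN, each matching edge $(i,j)$ runs alongside a stack edge $(i,j+1)$. The treewidth is therefore bounded, as for a single stack, and the DPN is untangled.

**Non-local exits.** Suppose a thread executes any sequence of blocks $C$, $J$ and $call^k\,pop^k$, the last modelling a recursion abandoned by a long jump. Both nestings are unbounded, and a return can match a call whose address was discarded long before. Still, every pump has $\beta=0$, so the DPN is untangled.

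**The three patterns.** Each of the following behaviours, followed by an idle loop, is tangled.

- $(call\cdot C)^k\,ret^k$ has a pump of type $(2,-1)$, which gives (T1). So reading the program counter inside a recursive procedure already suffices.
- $call^k(C\cdot pop)^k\,(J\cdot push)^m\,ret^m$ has a rising pump before a falling one, which gives (T2).
- Arbitrarily many blocks $(J\cdot push)^k(C\cdot pop)^k$ give (T3). With a bounded number of blocks, the DPN is untangled.

## 5 From Pumps to Treewidth

### 5.1 Derivation graphs

For an ordered tree $t$ with tagged leaves, let $T(t)$ be $t$ together with the matching edges of its yield. We draw the leaves on a line, the tree above it, and the matching edges below it. This makes $T(t)$ a plane graph. We use three facts about treewidth.

**(F1) Congestion.** Assign to each vertex of a graph $H$ a connected subgraph of $G$, so that adjacent vertices get intersecting subgraphs and each vertex of $G$ lies in at most $k$ of them. Then $tw(H)+1\le k(tw(G)+1)$. To see this, replace each vertex in each bag by the vertices of $H$ whose subgraphs contain it.

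In particular, this applies when $H$ can be *routed in $G$ with bounded congestion*: vertices go to vertices, edges go to paths, and each vertex of $G$ is used boundedly often.

**(F2) Walls.** A finite graph whose treewidth exceeds a computable function of $k$ contains a subdivision of the $k\times k$ wall, or hexagonal grid [16]. Walls have unbounded treewidth. Large walls are subdivisions of 3-connected planar graphs, so by Whitney's theorem their embedding in the sphere is unique up to reflection.

**(F3) Peeling.** Let $E$ be a set of edges of a plane graph $G$, each reachable from the outer face by a curve that avoids vertices and crosses at most $d$ edges. Then $tw(G)$ is bounded by a computable function of $d$ and $tw(G-E)$.

Indeed, a large enough wall in $G$ has two large subwalls, each surrounded by $d+1$ disjoint cycles, lying in disjoint discs of the sphere. One disc misses the outer face of $G$, and its subwall lies in $G-E$.

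**Lemma 1.** *$\mathcal M$ has bounded treewidth iff the graphs $T(t)$, for the derivation trees $t$ of $\mathcal G_{\mathcal M}$, have bounded treewidth. Each bound is computable from the other.*

*Proof.* We apply (F1) in both directions, sending matching edges to themselves.

Send each step to its leaf, and the initial vertex to the root. Stack edges become tree paths of bounded length. Successor edges become tree paths between consecutive leaves, and each node lies on at most three of these.

Conversely, send each node to its leftmost leaf, reading $\lhd$ as the next step of some continuation of the run. At most four nodes share an image. A tree edge becomes a single vertex, a successor edge, or two stack edges from a common writer. ∎

### 5.2 Tangled grammars

**Lemma 2.** *If $\mathcal G$ is tangled, its graphs $T(t)$ have unbounded treewidth.*

*Proof.* A *scheme* is a derivation tree with finitely many pumps to be inserted at given places, each pump $s$ having a positive rational *length* $n_s$. For a large common multiple $N$ of the denominators, let $t_N$ be obtained by inserting $Nn_s$ consecutive copies of each $s$. These copies form a *strip*, which has a left and a right side in the yield. The copies are disjoint connected subgraphs, and consecutive ones are adjacent.

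Up to an error independent of $N$, the effect of prefixes follows a piecewise linear *profile* scaled by $N$. The profile has one piece for each side of each strip. A *point* $(s,x)$, with $0<x<n_s$, stands for the copies numbered about $Nx$. It occurs once on each side of $s$.

Two points are *linked* if one occurs on an ascending piece, the other occurs at the same height on a later descending piece, and the profile is strictly higher in between.

**Long chains of links give large treewidth.** Suppose that $(s_1,x_1),\dots,(s_m,x_m)$ are distinct points and consecutive ones are linked.

If $\mathit{eff}(u)>0$, each copy of $u$ in $u^\omega$ contains a call that is never matched. So each copy on an ascending side has a call that is not matched on that side. It is matched when the height first comes back to its level. The symmetric statement holds for returns on a descending side.

Hence there are $\lambda_j\ne0$ with the following property. For bounded $y$ and large $N$, copy $Nx_j+y$ of $s_j$ has a matching edge to a copy $Nx_{j+1}+\lambda_jy+O(1)$ of $s_{j+1}$. The error depends only on the scheme.

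Start from $m$ copies at offsets about $L,2L,\dots,mL$ from $Nx_1$, and follow these edges. This gives $m$ connected *columns*. At stage $j$, column $i$ is at offset $\lambda_1\cdots\lambda_{j-1}\,iL+O(1)$, with an error independent of $L$ and $N$. Fix $L$ so large that these $m$ copies are distinct at each stage.

Let *row* $j$ be the shortest interval of copies containing those visited at stage $j$. For large $N$ the rows are pairwise disjoint, and so are the columns. Every row meets every column. Assigning the union of row $i$ and column $i$ to vertex $i$ of $K_m$, (F1) gives $tw(T(t_N))+1\ge m/2$.

It remains to find such a chain for every $m$.

**Pattern (T3).** Repeat the loop through $X$ to place $m$ valley strips side by side. The right side of each strip and the left side of the next form a peak. Choose the lengths successively so that both sides of each peak have equal height. The midpoints of consecutive strips are then linked.

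**Pattern (T2).** Take a strip of type $(\alpha,\beta)$ and length $n$, followed by one of type $(-\alpha',-\beta')$ and length $n'$, where $\alpha,\beta,\alpha',\beta'>0$. Require
$$(\alpha+\beta)n-(\alpha'+\beta')n'=1 .$$
Measure points from the outer ends of the strips. As long as the points are in range, $x$ in the first strip is linked to $y=\beta x/\alpha'$ in the second, and $y$ is linked to $x'=(\beta'y+1)/\alpha$ in the first.

The map $x\mapsto x'$ is increasing and affine, preserves positivity, and is not the identity. The orbit of a positive point that is not fixed is strictly monotone. Take $n,n'$ large enough to contain the first $m$ points of the chain.

**Pattern (T1).** Let $\pi$ have $\alpha>0$ and $\pi'$ have $\beta<0$. Unless $\pi$ is rising and $\pi'$ is falling, one of $\pi$, $\pi'$, $\pi^k\pi'$, $\pi\pi'^k$ has $\alpha>0>\beta$ for large $k$.

If $\pi$ is rising and $\pi'$ is falling, nest $m$ strips that alternate between them. Consecutive strips form a peak with their left sides if the outer one is rising, and with their right sides otherwise. Link the midpoints as for (T3).

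Otherwise, take a strip of length $n$ with $\alpha>0>\beta$. Below it put an unbalanced strip of length 1 and type $(\alpha',\beta')$. Measure points of the first strip from its inner end. A point $y$ with $\alpha y>|\alpha'|+|\beta'|$ is linked to
$$y'=(\alpha y+\alpha'+\beta')/|\beta|,$$
provided $y,y'<n$. This increasing affine map is not the identity. For large enough $y$, its first $m$ iterates are distinct and satisfy the lower bound. Take $n$ larger than all of them. ∎

### 5.3 Untangled grammars

Fix an untangled $\mathcal G$. In the conclusions below, *bounded* means bounded by a number computable from $\mathcal G$, uniformly over all trees. Every bound comes from sizes of derivations without repeated nonterminals, and from (F1) and (F3).

The *mirror* of $\mathcal G$ reverses right-hand sides and exchanges calls with returns. It turns type $(\alpha,\beta)$ into $(-\beta,-\alpha)$, and is again untangled. So each statement has a mirror version.

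**Components.** Let $K$ be a strongly connected component of nonterminals. A *$K$-context* is a derivation $X\Rightarrow^*uZv$ with $X,Z\in K$. Its left and right sides are the terminal words $u$ and $v$.

In a production $X\to YZ$ or $X\to ZY$ with $X,Z\in K$, we call $Y$ a left or right *side symbol*, respectively. Since (T3) fails, side symbols contain no valley.

If some member of $K$ has a pump with a given strict sign of $\alpha$ or of $\beta$, then every member has one: go to the first member, repeat its pump many times, and come back. We use this whenever we compose pumps of $K$. We call $K$ *balanced* if its members contain no unbalanced pump.

**Lemma 3.**

*(a) If $X$ contains no valley and the effects of its words have a lower (resp. upper) bound, then $ur$ (resp. $uc$) is bounded on the words of every symbol reachable from $X$.*

*(b) Fix one side, left or right. If it has effect $\ge0$ (resp. $\le0$) in all pumps of $K$, then $ur$ (resp. $uc$) is bounded on that side of all $K$-contexts.*

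*(c) If $K$ is balanced, all subtrees of trees rooted in $K$ have bounded effect. If not, all pumps of $K$ have $\beta\ge0$, or all have $\alpha\le0$.*

*Proof.* In (a) and (b) we treat $ur$; the other case is the mirror.

(a) Every pump contained in $X$ has $\alpha+\beta\ge0$, and hence $\alpha\ge0$, as it is not a valley. Consider a prefix of a yield, ending at some leaf. Cut out the pumps along the path to that leaf and inside the subtrees left of the path. No cut increases the effect of the prefix, and the resulting prefix has bounded length.

(b) A $K$-context is completed to a pump by a context of bounded size. So its effect on the chosen side is bounded below. In particular, (a) applies to the side symbols on that side. Each prefix of that side consists of the same side of a smaller $K$-context, followed by a prefix of a word of one side symbol.

(c) Cutting out balanced pumps preserves the effect. The second assertion holds because (T1) fails. ∎

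Call $K$ *branching* if some production of a member has two members on its right, and *linear* otherwise. A tree rooted in $K$ is a *base tree* if no child of its root is in $K$.

If $K$ is linear, the nodes labelled in $K$ form a path, the *spine*. The yield is then $w=uw_0v$. Here $w_0$ is the yield of the base tree at the last spine node, and $u,v$ come from the *side subtrees* of the other spine nodes.

**Gaps.** Our aim is to show that troublesome matching edges are close to the outer face, so that (F3) removes them.

A *gap* of a word is a place between two letters or at either end. Its *height* $h(g)$ is the effect of the prefix before it. A gap of a factor is *left-minimal* in that factor if no earlier gap of the factor is lower, and *right-minimal* if no later one is.

Two gaps are one *hop* apart if the factor between them is well matched or is the yield of a subtree, possibly a leaf. They are *near* if they are boundedly many hops apart. For example, the ends of a factor with bounded $uc$ and $ur$ are near.

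A hop can be drawn as a curve crossing at most one edge of $T(t)$. No matching edge spans a left-minimal or right-minimal gap of the whole yield, so these gaps lie in the outer face.

Consider two properties of a factor $x$:

- $A(x)$: every right-minimal gap of $x$ is near a left-minimal gap of $x$.
- $B(x)$: every right-minimal gap of $x$ is near the end of $x$.

A bound on $uc(x)$ implies $B(x)$. Also $B(x)$ implies $A(x)$, since a lowest gap is minimal in both senses. We shall use the following observation.

> **(O)** A left-minimal gap $g$ of $y$ is either left-minimal in $xy$, or one hop from a right-minimal gap of $x$.

Indeed, if $x$ has a gap lower than $g$, take the gap just after the last such one. It is right-minimal in $x$, and the factor from it to $g$ is well matched.

By (O), $A(x)$ and $A(y)$ imply $A(xy)$. Likewise $B(x)$ and $B(y)$ imply $B(xy)$. To see this, let a right-minimal gap $g$ of $xy$ lie in $x$. A lowest gap of $y$ is one hop from a right-minimal gap of $x$: from $g$ if their heights are equal, and by (O) otherwise. Now apply $B(x)$ and $B(y)$.

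**Lemma 4.** *If $X$ contains no rising pump, the yields of trees rooted at $X$ satisfy $A$. If $X$ contains no valley either, they satisfy $B$.*

*Proof.* We use induction on the component $K$ of $X$. Terminals are trivial, and base trees follow by concatenation.

**Case 1: $K$ is branching.** A member of $K$ is a side symbol, so $X$ contains no valley. Also, $X$ derives a sentential form with three occurrences of $X$. If its words had arbitrarily large effect, substituting them for the outer two would give a rising pump. So $uc$ is bounded by Lemma 3(a), and $B$ holds.

**Case 2: $K$ is linear and balanced.** If $X$ contains no valley, Lemma 3(a) again gives $B$. In general, side subtrees have bounded $uc$ and $ur$, and each hop changes the height by a bounded amount.

Let $g$ be right-minimal in $w=uw_0v$. A spine node that ends at or after $g$ ends at height at least $h(g)$. So it starts at height at least $h(g)-O(1)$, and its left side subtree, if any, stays above $h(g)-O(1)$. Choose a gap $g'$ near $g$ as follows.

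- If $g$ is in $u$, take $g'=g$.
- If $g$ is in $w_0$, take a left-minimal gap of $w_0$ given by $A(w_0)$.
- If $g$ is in a right side subtree, it is near the end of that subtree. Take the start of the subtree's parent.

In each case, no gap before $g'$ is lower than $h(g')-O(1)$. So the prefix before $g'$ has bounded $uc$, and $g'$ is near a lowest gap of that prefix. That gap is left-minimal in $w$.

**Case 3: $K$ is linear and not balanced.** Suppose some pump $\pi$ of $K$ has $\alpha>0$. Then all pumps of $K$ have $\beta\ge0$, by Lemma 3(c), and $\pi$ has $\beta=0$. A pump with $\beta>0$, composed with a high power of $\pi$, would be rising. Hence all pumps of $K$ have $\beta=0$, or all have $\alpha\le0$.

Apply Lemma 3(b). If all have $\beta=0$, the end of each spine node is near the end of $w$, hence near its start. If all have $\alpha\le0$, the prefix before each spine node has bounded $uc$. Either way, both ends of every spine node are near a left-minimal gap of $w$.

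Side subtrees satisfy $B$ by induction, so the same is true of their right-minimal gaps. For a right-minimal gap of $w_0$, apply $A(w_0)$ and then (O). We reach a left-minimal gap of $w$ or a right-minimal gap of a side subtree. This proves $A(w)$.

Now suppose $X$ contains no valley either. A pump with $\beta>0$ must have $\alpha=0$. Composing with its powers shows that all pumps of $K$ then have $\alpha=0$. So there are three possibilities: all pumps have $\beta=0$, all have $\alpha=0$, or all have $\alpha,\beta\le0$.

In the first two, the ends of all spine nodes are near the end of $w$. Then $B(w)$ follows from $B$ for the side subtrees and for $w_0$. In the third, $uc(u)$ and $uc(v)$ are bounded, and $B(w)$ follows by concatenation. ∎

**Lemma 5.** *If $\mathcal G$ is untangled, its graphs $T(t)$ have bounded treewidth.*

*Proof.* We use induction on the component $K$ of the root.

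**Case 1: base trees.** A root with one child is trivial, so let it have subtrees $t_1,t_2$. Since (T2) fails, we may assume, up to mirror, that the label of $t_1$ contains no rising pump.

Consider a matching edge from $t_1$ to $t_2$. The gap before its call is right-minimal in $t_1$. By Lemma 4 it is near a left-minimal gap of $t_1$, which lies in the outer face of $T(t)$. Deleting all such edges leaves $T(t_1)$ and $T(t_2)$ joined through the root. Apply (F3).

**Case 2: $K$ is balanced.** Let the *core* be the set of nodes whose labels contain a valley. It is closed under ancestors. Since (T3) fails, a node with two children in the core has both in lower components. So the core has boundedly many leaves.

Subtrees outside the core have bounded $uc$ and $ur$ by Lemma 3(a), so boundedly many edges leave each of them. Let $h(x)$ be the height at the start of node $x$. The heights of adjacent nodes differ by at most a bounded $\delta$.

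Call a connected subset $U$ of the core *good* if each of its nodes with a core neighbour outside $U$ has height at most $\mu+\delta$, where $\mu=\min_U h$. Let $\hat U$ be $U$ with the non-core subtrees attached to it. We claim that boundedly many edges leave $\hat U$.

This is clear for tree edges. The leaves of $\hat U$ form boundedly many factors, all of whose gaps have height at least $\mu-O(1)$. Each end of such a factor has height at most $\mu+O(1)$, unless it is an end of the whole yield. So each factor has bounded $ur$ unless it begins the yield, in which case its unmatched returns have no partner. The same holds for calls, and the claim follows.

The whole core is good. Removing a lowest node from a good set leaves at most three components, all good. Split the core repeatedly in this way, and split non-core subtrees at their roots. We obtain a hierarchy of vertex sets, with bounded branching and singletons as leaves, in which boundedly many edges leave each set. Thus $T(t)$ can be routed in the tree of this hierarchy with bounded congestion. Apply (F1).

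In the remaining cases we assume, by Lemma 3(c) and up to mirror, that all pumps of $K$ have $\beta\ge0$. By Lemma 3(b), the suffix after any node labelled in $K$ has bounded $ur$. So boundedly many matching edges span the end of such a node.

**Case 3: $K$ is branching.** A member of $K$ is a right side symbol. By Lemma 3(b) and (a), $ur$ is bounded on all subtrees.

Call the maximal subtrees not rooted in $K$ *pieces*. The suffix after a piece is at most one subtree followed by the suffix after a node in $K$. So boundedly many matching edges span any boundary between pieces. Hence boundedly many leave any piece, or any subtree rooted in $K$. The matching edges between different pieces can therefore be routed along the tree with bounded congestion. Apply (F1) and induction.

**Case 4: $K$ is linear.** First delete the right side subtrees, obtaining a tree $t'$ with yield $uw_0$. Its *pieces* are the left side subtrees and the base tree. Every spine node of $t'$ ends at the last gap, so both ends of every piece are near that gap. Since (T2) fails, one of the following holds.

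- *No left side symbol contains a rising pump.* A matching edge between pieces starts in a side subtree, next to a right-minimal gap of it. By property $B$, this gap is near the end of the piece.
- *No member of $K$ contains a falling pump.* A matching edge between pieces ends next to a left-minimal gap of its piece. Apply the mirror of Lemma 4. In a side subtree, this gap is near the start of the piece. In the base tree, it is near a right-minimal gap of $w_0$, which is right-minimal in $uw_0$.

So all matching edges between pieces are a bounded number of crossings from the outer face of $T(t')$. By (F3), Case 1 and induction, $T(t')$ has bounded treewidth.

Now attach the right side subtrees with their internal matching edges. The treewidth stays bounded. Route the missing matching edges along the tree. Those starting in $uw_0$ span the end of $w_0$, so there are boundedly many. Any other that is routed through a spine node or its side subtree spans the end of that node or of the next spine node. The congestion is bounded, and (F1) applies. ∎

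Lemmas 2 and 5, with Proposition 1, give:

**Theorem 2.** *The graphs $T(t)$ of a grammar have bounded treewidth iff the grammar is untangled. This is decidable in polynomial time, and a bound is computable when it exists.*

## 6 Single-indexed CARET Model Checking for Untangled DPNs

We use two known results. A graph has treewidth at most $k$ if all its finite subgraphs do [9]. Given $k$ and an MSO sentence, it is decidable whether the sentence has a countable model of treewidth at most $k$ [5, 17].

**Theorem 3.** *There is an algorithm that, given an untangled DPN $\mathcal M$, a labelled refinement $\mathcal M'$ and a single-indexed CARET formula $f=\bigwedge_i f_i$, decides whether $\mathcal M'\models f$.*

*Proof.* By Theorem 2 and Lemma 1, compute a bound $k$ on the treewidth of $\mathcal M$. A global run of $\mathcal M'$ projects to one of $\mathcal M$ with the same run graphs, so these have treewidth at most $k$.

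Label the steps of a run graph with their rules. Label each stack edge with the index of its symbol in the written word. The labelled run graphs from a given configuration are MSO-definable, by stating that:

- the steps form an $\omega$-chain with consistent control locations;
- each step reads the topmost symbol written and not yet read, and this is the symbol its rule requires;
- each return is matched to the latest pending call, if there is one.

The three successors are definable, so CARET translates into MSO.

For a set $D$ of start configurations of $\mathcal M'$, let $\Phi(D)$ consist of the start configurations having a local run of treewidth at most $k$ that satisfies the appropriate $f_i$ and spawns only in $D$. The map $\Phi$ is monotone and computable.

As in [18], $\mathcal M'\models f$ iff the greatest fixpoint of $\Phi$ contains all initial configurations. Indeed, the start configurations of a satisfying global run form a set $D\subseteq\Phi(D)$. Conversely, choosing one witness for each member of the fixpoint and unfolding gives a satisfying global run. ∎

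**Regular valuations.** Theorem 3 also holds when atomic propositions denote regular sets of local configurations, as in [14, Section 6]. The stack at a step consists of the symbols written and not yet read, so regular conditions on it are MSO-definable.

## 7 Undecidability for Tangled DPNs

Unbounded treewidth supplies large walls, but we do not know how they lie in the run, and a formula must not be fooled by a false grid. We avoid both difficulties by reducing from a problem for which any locally consistent planar picture is a valid certificate.

Fix a finitely presented group $\mathbb G$ with undecidable word problem [11, Chapter IV]. Let $z$ be a nonempty word over its generators and their inverses. A *label* is such a word of length at most $m$, where $m$ is the largest length of $z$ or a relator. Call a word *ordinary* if it is conjugate in the free group to $1$, to a relator, or to the inverse of a relator. Call it *special* if it is conjugate there to $z^{\pm1}$. Both conditions are decidable.

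A *$z$-labelling* of a plane graph gives each oriented edge a label, and the opposite orientation its inverse. The clockwise product of the outgoing labels must be special at one designated vertex and ordinary at all others.

**Lemma 6.** *If $z=1$ in $\mathbb G$, every finite plane graph of sufficiently large treewidth has a $z$-labelling.*

*Proof.* By van Kampen's lemma [11, Chapter V], there is a finite planar diagram with boundary word $z$ whose regions are bounded by relators or their inverses. Its dual has a $z$-labelling by single letters, and has degrees at most $m$.

At a vertex of degree above three, move two consecutive edge ends, with outgoing labels $x,y$, to a new vertex. Join the old vertex to the new one by an edge labelled $xy$. The product at the old vertex is unchanged, and the new product is trivial. Repeating this gives a $z$-labelled plane graph of degree at most three. Redrawing it in a fine hexagonal mesh shows that a subdivision of it is a plane subgraph of a wall.

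By (F2), any plane graph of large treewidth contains a subdivision of this wall, embedded in the same way up to reflection. Copy the labels along the subdivided edges, inverting them all in case of reflection. Give every other edge the empty label. ∎

Suppose $\mathcal M$ has unbounded treewidth. There are finitely many live configurations, so the runs from a single one, $c$, have unbounded treewidth. Fix live configurations $c_0,\dots,c_\ell=c$, with $c_0$ initial and each $c_{j+1}$ spawned by a local run from $c_j$. We compute from $z$ a refinement $\mathcal M_z$.

**Labels.** Each stack symbol carries a label, and a bit recording whether all labels below it are empty. Each control location carries a *mode*, a *control label*, and the *tag label* chosen by the preceding step. The proposition $e_b$ says that this tag label is $b$. All labels in start configurations are empty.

Consider a step with control label $s$ that reads a symbol labelled $a$. It chooses labels $a_1,\dots,a_k$ for the symbols it writes, top first, a new control label $s'$, and a tag label. Let $b$ be the tag label if the step is a return, and empty otherwise. Let $b'$ be the tag label if the step is a call, and empty otherwise. The *balance* of the step is
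$$(a\,s\,b)^{-1}\,a_k\cdots a_1\,s'\,b'.$$

**Modes.** The modes are $0,\dots,\ell+1$ and *done*. One copy of $c_0$ starts in mode $0$. Other threads start in mode *done*, and steps preserve the mode, except as follows.

- In mode *done* and in modes $j<\ell$, all chosen labels are empty. A thread in mode $j<\ell$ may pass to *done* by a rule that spawns $c_{j+1}$. The new thread then starts in mode $j+1$.
- In modes $\ell$ and $\ell+1$, balances must be ordinary, except that a step with special balance may pass from $\ell$ to $\ell+1$.
- A thread may pass from $\ell+1$ to *done* by a step choosing only empty labels, provided its control label and all its stack labels are empty.

**The formula.** Let $f$ assign the following formula to every process:
$$\begin{aligned}
F^g\mathit{done}\ &\wedge\ G^g\bigwedge_b\big(call\wedge X^ge_b\wedge X^a\mathit{true}\ \to\ X^ae_b\big)\\
&\wedge\ G^g\big(X^g\neg e_\epsilon\ \to\ (call\wedge X^a\mathit{true})\vee(ret\wedge X^c\mathit{true})\big).
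\end{aligned}$$
The last two conjuncts say that matching calls and returns have equal tag labels, and that all other tag labels are empty.

**Theorem 4.** *If $\mathcal M$ has unbounded treewidth, then $MC(\mathcal M)$ is undecidable.*

*Proof.* We show that $\mathcal M_z\models f$ iff $z=1$ in $\mathbb G$.

Suppose $\mathcal M_z\models f$. Every thread reaches *done*, so some thread starts in mode $\ell$ and passes through $\ell+1$ to *done*. At each moment of its run, concatenate its stack labels from bottom to top, its control label, and the labels of its pending calls from latest to earliest.

By the formula, each step replaces a factor $asb$ of this word by $a_k\cdots a_1s'b'$. The word is initially empty. It is also empty on reaching *done*, because a pending call with a nonempty label would need a later return with that label. Ordinary steps preserve its value in $\mathbb G$. The one special step multiplies that value by a conjugate of $z^{\pm1}$. Hence $z=1$.

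Conversely, suppose $z=1$. Draw a finite prefix of a local run from $c$, without its initial vertex, with the steps on a line, stack edges above and matching edges below. This is a plane graph. By Lemma 6, some such prefix has a $z$-labelling.

Orient its edges forwards in time. Use the labels of stack, successor and matching edges as stack, control and tag labels, and leave all other labels empty. The clockwise product of outgoing labels at a step is then
$$b^{-1}s^{-1}a^{-1}\,a_k\cdots a_1\,s'\,b',$$
which is its balance. So a thread starting from $c$ in mode $\ell$ can follow this prefix, pass to *done*, and continue the local run.

Such a thread is created through the chain $c_0,\dots,c_\ell$. All remaining threads have local runs in mode *done*. The resulting global run satisfies $f$. ∎

*Proof of Theorem 1.* Lemma 1 and Theorem 2 give the equivalence of (1) and (2), and the polynomial-time test. Theorem 3 shows that (1) implies (3). Theorem 4 shows that (3) implies (2). ∎

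## References

1. R. Alur, K. Etessami, P. Madhusudan. A temporal logic of nested calls and returns. TACAS 2004.
2. P. Baumann, M. Ganardi, R. Majumdar, R. S. Thinniyam, G. Zetzsche. Checking refinement of asynchronous programs against context-free specifications. ICALP 2023.
3. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
4. A. Bouajjani, M. Müller-Olm, T. Touili. Regular symbolic analysis of dynamic networks of pushdown systems. CONCUR 2005.
5. B. Courcelle. The monadic second-order logic of graphs II: infinite graphs of bounded width. Mathematical Systems Theory 21, 1989.
6. A. Cyriac, P. Gastin, K. Narayan Kumar. MSO decidability of multi-pushdown systems via split-width. CONCUR 2012.
7. J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. Fundamenta Informaticae 31, 1997.
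8. E. Filiot, J.-F. Raskin, P.-A. Reynier, F. Servais, J.-M. Talbot. Visibly pushdown transducers. Journal of Computer and System Sciences 97, 2018.
9. I. Kříž, R. Thomas. The Menger-like property of the tree-width of infinite graphs. Journal of Combinatorial Theory B 52, 1991.
10. A. Lakhotia, E. U. Kumar, M. Venable. A method for detecting obfuscated calls in malicious binaries. IEEE Transactions on Software Engineering 31, 2005.
11. R. C. Lyndon, P. E. Schupp. Combinatorial Group Theory. Springer, 1977.
12. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.
13. Y. Minamide, A. Tozawa. XML validation for context-free grammars. APLAS 2006.
14. H.-V. Nguyen, T. Touili. CARET analysis of multithreaded programs. LOPSTR 2017.
15. P.-A. Reynier, J.-M. Talbot. Visibly pushdown transducers with well-nested outputs. DLT 2014.
16. N. Robertson, P. D. Seymour. Graph minors V: excluding a planar graph. Journal of Combinatorial Theory B 41, 1986.
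17. D. Seese. The structure of the models of decidable monadic theories of graphs. Annals of Pure and Applied Logic 53, 1991.
18. F. Song, T. Touili. Model checking dynamic pushdown networks. APLAS 2013.
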